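# Backward Scenario Reduction Loses a Logarithmic Factor in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract** For every fixed $r\ge1$ we construct $N$ equally likely scenarios in a Euclidean space of dimension $O(\log N)$ on which backward reduction misses the optimal $L_r$-error by a factor of order $\log N$. This matches the upper bound that holds for all norms. The construction uses norm–trace curves over finite fields. We also derive a lower bound for scenario trees built from large samples.

## 1 Introduction

A stochastic program can usually be solved only after its probability distribution has been replaced by one with few atoms. *Scenario reduction* (Dupačová et al. 2003; Heitsch and Römisch 2003) picks these atoms from a large given set. Heitsch and Römisch (2011) build scenario trees by repeating such a selection at every stage and measure the error in $L_r$. Since the best selection is hard to compute, they propose two heuristics, *forward selection* and *backward reduction* (their Algorithms 2 and 3), to obtain nearly optimal ones.

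The following is known about the worst-case behavior of these heuristics on $N$ scenarios.

– Forward selection has no constant approximation ratio (Chrobak et al. 2006; Rujeerapaiboon et al. 2022).

– For $r=1$ and general metrics, the ratio of backward reduction, also called *reverse greedy*, lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$ (Chrobak et al. 2006). The argument for the upper bound extends to every fixed $r$ (cf. Cheng et al. (2026), section 7.2).

– For the maximum distance and $n$ retained scenarios, its worst-case ratio lies between $2n-2$ and $2n$ (Hershkowitz and Kehne 2020). These authors ask for the ratio when $1<r<\infty$, in particular when $r=2$.

Both lower bounds for backward reduction use shortest-path metrics of graphs. Scenarios, however, are vectors and are commonly compared in the Euclidean norm. For this norm we know of no unbounded lower bound in the literature. There is also a reason to expect better behavior. In the example of Chrobak et al. (2006) the clusters only merge, apart from a single point. For the Euclidean norm and $r=2$ we show that a run in which clusters only merge stays within a factor $O(\sqrt{\log N})$ of the best single scenario.

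Our main result is that the Euclidean norm nevertheless allows no improvement in order. For every fixed $r\ge 1$ and all large $N$ there are $N$ equally likely scenarios in dimension $O(\log N)$ such that backward reduction, even if it keeps $\lfloor N^{1/3}\rfloor$ of them, has an error $\Omega(\log N)$ times that of the best *single* scenario. In unrestricted dimension, the worst-case Euclidean ratio for reducing $N$ scenarios to $n$ has exact order $\log(N-n+1)$. This closes the gap left by Chrobak et al. (2006) and answers the question of Hershkowitz and Kehne (2020) for each fixed $r$. For Euclidean $k$-means with centers at data points, the worst ratio of costs on $N$ points is $\Theta(\log^2N)$. Our constants depend on $r$ and are far from practical size, so the results concern worst-case growth only.

The main ingredient is a finite set $X$ in a Euclidean ball with partitions into equal cells, for $\Omega(\log|X|)$ geometrically increasing cell sizes, such that every cell is cut off by a hyperplane with a fixed margin. Upper bounds are discussed in Section 2 and these partitions are constructed in Section 3. Section 4 contains the lower bound and Section 5 its consequence for scenario trees. Only the statement of Theorem 1 is needed from Section 3.

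To describe the problem, let $r\in[1,\infty)$ and let $Z\subset\mathbb R^s$ consist of $N\ge2$ scenarios with probabilities $p_z>0$. Unless stated otherwise, $|\cdot|$ is the Euclidean norm. If the scenarios in $S\subseteq Z$ are retained and the probabilities are redistributed optimally, the $L_r$-error is

$$e(S):=\Big(\sum_{z\in Z}p_z\operatorname{dist}(z,S)^r\Big)^{1/r}.$$

We put $e_n^*:=\min\{e(S):|S|=n\}$. For $|S|\ge2$, the *loss* of $f\in S$ is

$$\Delta_S(f):=e(S\setminus\{f\})^r-e(S)^r=\sum_{z\in Z}p_z\big(\operatorname{dist}(z,S\setminus\{f\})^r-|z-f|^r\big)_+ .\tag{1}$$

A *run* of backward reduction is a sequence $Z=S_N\supset\dots\supset S_1$ in which $S_{j-1}$ arises from $S_j$ by deleting a scenario of least loss. Ties may be broken arbitrarily. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line.

## 2 Upper Bounds for Backward Reduction

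We begin with the estimate whose sharpness is in question. The argument is that of Chrobak et al. (2006), written out for general $r$.

**Proposition 1** *For any norm, any run and $1\le k\le n<N$,*

$$e(S_n)\le\Big(2r+6\sum_{j=n+1}^N\frac1{j-k}\Big)e_k^*.$$

*Proof* Let $O$ be an optimal set of $k$ scenarios and let $j>k$. Form $Q\subseteq S_j$ by choosing, for each point of $O$, a nearest point of $S_j$. Then $\operatorname{dist}(z,Q)\le\operatorname{dist}(z,S_j)+2\operatorname{dist}(z,O)$, so $e(Q)\le e(S_j)+2e_k^*$.

Each $z$ contributes to at most one loss in (1). Hence the losses of the at least $j-k$ elements of $S_j\setminus Q$ add up to at most $e(Q)^r-e(S_j)^r$. With $\alpha=1/(j-k)$ and $b=\max\{e(S_j),2re_k^*\}$ we obtain

$$e(S_{j-1})^r\le(1-\alpha)b^r+\alpha(b+2e_k^*)^r\le b^r+6\alpha re_k^*b^{r-1}\le(b+6\alpha e_k^*)^r,$$

where we used $(1+1/r)^{r-1}\le3$. The claim follows by induction from $e(S_N)=0$. □

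A run is called *hierarchical* if there are maps $F_j:Z\to S_j$, each sending every scenario to a nearest retained one, such that every fiber of $F_j$ lies in a fiber of $F_{j-1}$. Such runs cannot attain a logarithmic ratio with respect to $e_1^*$ when $r=2$. The obstruction resembles the one to embedding trees into Hilbert space (Bourgain 1986).

**Proposition 2** *For $r=2$ and the Euclidean norm, every hierarchical run satisfies $e(S_n)\le8\sqrt{\log_2N}\,e_1^*$ for all $n$.*

*Proof* It suffices to treat $n=1$. Let $\xi$ be the random scenario. Place the best single scenario at the origin and scale so that $e_1^*=\|\xi\|_2=1$. Put $\lambda_j=e(S_{j-1})^2-e(S_j)^2$ and $m_j=\mathbb E[\xi\,|\,F_j(\xi)]$. By (1), losses do not decrease when $S$ shrinks. Thus $\lambda_2\ge\dots\ge\lambda_N$.

Let $2j\le N$ and $F=F_{2j}(\xi)$. Draw $F'$ from the conditional law of $F$ given $F_j(\xi)$, conditionally independently of $\xi$. For distinct $f,f'\in S_{2j}$ we have

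$$\lambda_{2j}\le\Delta_{S_{2j}}(f)\le\mathbb E\big[(|\xi-f'|^2-|\xi-f|^2)\mathbf 1_{\{F=f\}}\big].$$

Multiply by $\mathbb P(F'=f'\,|\,F=f)$ and sum over all $f\ne f'$. These factors add up to $2j-j=j$, because the omitted diagonal terms add up to one within each fiber of $F_j$. As $F$ and $F'$ have the same law,

$$j\lambda_{2j}\le2\,\mathbb E\langle\xi,F-F'\rangle=2\,\mathbb E\langle m_{2j}-m_j,F\rangle\le2(1+e(S_1))\|m_{2j}-m_j\|_2 .$$

Let $j$ run through the powers of two with $2j\le N$. The martingale differences $m_{2j}-m_j$ are orthogonal and their squared norms sum to at most one. Therefore

$$e(S_1)^2\le\sum_j2j\lambda_{2j}\le4(1+e(S_1))\sqrt{\log_2N}.$$

Since $e(S_1)\ge1$, the claim follows. □

## 3 Separated Partitions of All Sizes

Proposition 2 suggests looking for partitions that are far from nested. Ours will consist of cosets of subspaces over the field $\mathbb F_7$.

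### 3.1 Testable Families of Subspaces

Let $X$ be a finite-dimensional vector space over $\mathbb F_7$. A family of subspaces of $X$ is *$\theta$-testable* if there are a finite set $\Omega$ with the uniform distribution, linear maps $H_\omega$ on $X$ for $\omega\in\Omega$, and, for each member $W$, an event $E_W\subseteq\Omega$ of probability $\theta$ such that

(T1) $H_\omega x=0$ for all $x\in W$ and $\omega\in E_W$,

(T2) $\mathbb P(H_\omega x\neq0\mid E_W)\ge\frac12$ for all $x\notin W$.

The maps $H_\omega$ must be the same for all $W$. If two families are $\theta'$- and $\theta''$-testable, the direct sums $W'\oplus W''$ of their members form a $\theta'\theta''$-testable family. To see this, run the two tests independently on the two components.

We seek a testable family, with $\theta$ an absolute constant, that contains subspaces of all dimensions up to a fixed fraction of $\dim X$.

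### 3.2 Construction from Norm–Trace Curves

For $m\ge1$, let $\mathbb F$ be the field with $q=7^m$ elements and set

$$g=\frac{q-1}6,\qquad B=2^m,\qquad D=\frac{m(g+1)(g+2)}2 .$$

We use three standard facts (Lidl and Niederreiter 1997; Fulton 1969).

– The norm $v^g$ and the trace $\operatorname{Tr}(u)=u+u^7+\dots+u^{7^{m-1}}$ take values in $\mathbb F_7$. The nonzero $\mathbb F_7$-linear forms on $\mathbb F$ are exactly the maps $u\mapsto\operatorname{Tr}(\beta u)$ with $\beta\ne0$.

– A nonzero polynomial in $\mathbb F[U,V]$ of total degree $\delta$ has at most $\delta q$ zeros in $\mathbb F^2$.

– Two such polynomials of degrees $\delta,\delta'$ without a common factor have at most $\delta\delta'$ common zeros (Bézout's theorem).

Let $\mathcal P$ be the space of polynomials in $\mathbb F[U,V]$ of total degree at most $2g$. For $\beta\neq0$, let $G_\beta=V^g-\operatorname{Tr}(\beta U)$ and let $\Gamma_\beta\subset\mathbb F^2$ be its zero set. These *norm–trace curves* are familiar from coding theory (Geil 2003), and the next statement is the usual distance estimate for codes on plane curves. All dimensions below are taken over $\mathbb F_7$.

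**Proposition 3** *The multiples of $G_\beta$ in $\mathcal P$ form a subspace $\mathcal P_\beta$ of dimension $D$, and $\dim\mathcal P\le4D$. A nonzero element of $\mathcal P$ vanishes on at most half of $\mathbb F^2$. An element of $\mathcal P\setminus\mathcal P_\beta$ vanishes on at most half of $\Gamma_\beta$.*

*Proof* Since $7^{m-1}\le g$, the degree of $G_\beta$ is $g$. Counting monomials gives the first sentence. The second follows from $2gq\le q^2/3$.

The polynomial $\operatorname{Tr}(\beta U)$ is divisible by $U$ but not by $U^2$. Hence $G_\beta$ is irreducible by Eisenstein's criterion. An element of $\mathcal P\setminus\mathcal P_\beta$ therefore has at most $2g^2\le q^2/18$ zeros on $\Gamma_\beta$. For each $v$ there are $q/7$ solutions $u$ of $\operatorname{Tr}(\beta u)=v^g$, so $|\Gamma_\beta|=q^2/7$. □

We now use many curves at once, so that each binary digit of the dimension can be chosen separately. An elementary second family fills the remaining gaps.

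**Proposition 4**

(i) *Some space of dimension at most $8BD$ has a $\frac17$-testable family with members of all dimensions $0,D,2D,\dots,BD$.*

(ii) *Some space of dimension at most $7BD$ has a $\frac1{128}$-testable family with members of all dimensions $0,1,\dots,D-1$.*

*Proof* (i) Let $X$ be the direct sum of $m+1$ groups of copies of $\mathcal P$, where group $l\in\{0,\dots,m\}$ has $2^l$ copies. Then $\dim X\le8BD$. Let $\Omega=\mathbb F_7^{m+1}\times\mathbb F$. Let $\pi_l:\mathbb F_7^{m+1}\to\mathbb F$ omit coordinate $l$ and identify the remaining $m$ coordinates linearly with $\mathbb F$. For $\omega=(z,v)$, the map $H_\omega$ evaluates every polynomial of group $l$ at $(\pi_lz,v)$, for every $l$.

Let $0\le i\le B$ have binary digits $i_0,\dots,i_m$. They are not all one, since $B<2B-1$. Thus

$$E=\Big\{(z,v):\ \sum_{l=0}^m(1-i_l)z_l=v^g\Big\}$$

has probability $1/7$. Consider the law of $(\pi_lz,v)$ given $E$.

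If $i_l=0$, every value of $(\pi_lz,v)$ is completed to a point of $E$ by exactly one $z_l$. The law is therefore uniform on $\mathbb F^2$.

If $i_l=1$, the left-hand side of the equation is a nonzero linear form in $\pi_lz$, say $\operatorname{Tr}(\beta_l\pi_lz)$. The law is therefore uniform on $\Gamma_{\beta_l}$.

Let $W$ be the direct sum of $\{0\}$ in each copy with $i_l=0$ and of $\mathcal P_{\beta_l}$ in each copy with $i_l=1$. Then $\dim W=iD$ and (T1) holds with $E_W=E$. If $x\notin W$, some component of $x$ lies outside its prescribed subspace. Proposition 3 applied to that component gives (T2).

(ii) We have $D\le mq^2\le128^m=B^7$. For each pair $(l,b)$ with $0\le l\le6$, $0\le b<B$ and $bB^l<D$, take a block $\mathbb F_7^{\,bB^l}$. Blocks of dimension zero are included. The direct sum $X$ of the blocks has dimension at most $7BD$. Let $\omega$ be a uniformly random set of blocks and $H_\omega$ the projection onto them.

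For $0\le i<D$ with digits $i_0,\dots,i_6$ in base $B$, let $W$ be the sum of the seven blocks $(l,i_l)$. Let $E_W$ be the event that none of them is chosen. Then $\dim W=i$, $\mathbb P(E_W)=2^{-7}$ and (T1) holds. A vector outside $W$ is nonzero in some other block, which is chosen with conditional probability $1/2$. □

### 3.3 Euclidean Realization

Turning a randomized test into vectors with a margin is a standard device (see, e.g., Linial and Shraibman (2009)). To control the dimension we use the lemma of Johnson and Lindenstrauss (1984) in the following form. For $M\ge2$ unit vectors and $0<\varepsilon<1$, there is a linear map into a Euclidean space of dimension $O(\varepsilon^{-2}\log M)$ that changes all their inner products and squared norms by at most $\varepsilon$.

**Theorem 1** *There is an absolute constant $C_0\ge1$ with the following property. For all integers $H\ge1$ and $k\ge0$ there are an $\mathbb F_7$-space $X$ with $H+k\le\dim X\le C_0H+k$, subspaces $W_1,\dots,W_H$ with $\dim W_i=i$, and vectors $\varphi(x)$ and $\psi(A)$, for all $x\in X$ and all cosets $A$ of these subspaces, such that*

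$$5\le\langle\varphi(x),\psi(A)\rangle\le\tfrac{21}4\quad(x\in A),\qquad\langle\varphi(x),\psi(A)\rangle\le0\quad(x\notin A).\tag{2}$$

*The vectors lie in a Euclidean space of dimension at most $C_0(H+k)$ and satisfy $|\varphi(x)|\le C_0$ and $|\psi(A)|\le\frac12$.*

*Proof* The product $BD$ equals $6$ for $m=1$. When $m$ increases by one, $g$ becomes $7g+1$, so $BD$ grows by a factor of at most $2\cdot2\cdot49=196$. Hence we can choose $m$ with $H\le BD\le196H$.

Take direct sums of members of the two families in Proposition 4 and of the zero subspace of $\mathbb F_7^k$. The latter is $1$-testable by the identity map. This gives a space $X$ with $H+k\le\dim X\le2940H+k$ and a $\frac1{896}$-testable family containing subspaces $W_1,\dots,W_H$ of the required dimensions.

Choose orthonormal vectors $\mathbf e_{\omega,\eta}$, where $\omega\in\Omega$ and $\eta$ runs through the values of $H_\omega$. For $x\in X$ and a coset $A=y+W$, define the unit vectors

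$$\varphi_0(x)=|\Omega|^{-1/2}\sum_{\omega\in\Omega}\mathbf e_{\omega,H_\omega x},\qquad\psi_0(A)=|E_W|^{-1/2}\sum_{\omega\in E_W}\mathbf e_{\omega,H_\omega y}.$$

By (T1), the second does not depend on the choice of $y$. With $\gamma=896^{-1/2}$,

$$\langle\varphi_0(x),\psi_0(A)\rangle=\gamma\,\mathbb P\big(H_\omega(x-y)=0\mid E_W\big).$$

This equals $\gamma$ if $x\in A$ and is at most $\gamma/2$ otherwise.

There are at most $(H+1)|X|$ vectors. Apply a Johnson–Lindenstrauss map $L$ with $\varepsilon=\gamma/200$ and put

$$\varphi(x)=\frac{42}\gamma\big(L\varphi_0(x),\,-0.505\gamma\big),\qquad\psi(A)=\frac14\big(L\psi_0(A),\,1\big).$$

The new inner product lies in $[5.145,5.25]$ if $x\in A$ and is nonpositive otherwise. The bounds on norms and dimension hold for a suitable absolute constant $C_0$. □

## 4 Lower Bounds for Backward Reduction

As in Chrobak et al. (2006), we put most of the probability near the origin and add levels of scenarios at growing distances, which are deleted from the inside out. In their example a distant level survives through its own weight. To keep the optimal error bounded, their branching numbers grow with the level, and a factor $\log\log N$ is lost. Their closing remarks suggest spreading the inner points more evenly over the retained ones.

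We do this by letting an inner scenario of *period* $\ell$ use only every $\ell$th level. It then protects that level from deletion about $\ell$ levels in advance, and the same probability mass is used many times.

### 4.1 Construction of the Scenarios

Set

$$a=2(C_0+3),\qquad a_\ell=a4^\ell,\qquad\Lambda=4^{\lceil r\rceil+1},\qquad C_1=r(5a)^r+1.$$

Let $K=7^\kappa$ be the least power of $7$ with

$$K>3^{r+1}a(4\Lambda)^8C_1.\tag{3}$$

Thus $K$ depends only on $r$. Fix integers $h\ge12a_8$ and $n\ge1$. Apply Theorem 1 with $H=\kappa h$ and $k=\lceil\log_7n\rceil$.

The *levels* are the integers $t$ with $64\le t\le h$. The *periods* are the integers $\ell$ with $8\le\ell\le h/8$. Let $\mathcal A_t$ be the partition of $X$ into cosets of $W_{\kappa t}$. It has at least $n$ cells, each with $K^t$ elements. Write $\zeta_\ell(t)=(\cos(2\pi t/\ell),\sin(2\pi t/\ell))$.

#### 4.1.1 Outer Scenarios

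For each level $t$ and each $A\in\mathcal A_t$, let

$$u(t,A)=\Big(\psi(A),\ \tfrac12,\ \big(\ell^{-1}\mathbf 1_{\{t\ge8\ell\}}\zeta_\ell(t)\big)_{\ell},\ *\Big).$$

The third entry has one two-dimensional block for each period. The last coordinate is chosen so that $|u(t,A)|=1$, which is possible since $\frac14+\frac14+\sum_{\ell\ge8}\ell^{-2}<1$.

The *outer scenarios* are the points $f(t,A)=(t\,u(t,A),\,0)$. Their number $M$ is at most $h|X|$. We set

$$\mu=\lceil(3C_0a_h)^r\rceil,\qquad\nu=\Lambda^h\mu M\lceil(2h)^r\rceil .$$

#### 4.1.2 Inner Scenarios

A *type* is a triple $(\ell,b,x)$, where $\ell$ is a period, $b$ is a level with $8\ell\le b<9\ell$, and $x\in X$. Put

$$v(\ell,b,x)=\big(\ell\varphi(x),\ -2\ell^3,\ (0,\dots,\ell^4\zeta_\ell(b),\dots,0),\ 0\big),$$

with the nonzero block in position $\ell$. Then $|v(\ell,b,x)|\le(C_0+3)\ell^4\le a_\ell/2$.

For each type we create $\nu\Lambda^{-\ell}$ *inner scenarios*

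$$y=\big(v(\ell,b,x),\ a_\ell\vartheta_y\big).$$

Here the $\vartheta_y$ are unit vectors with $|\langle\vartheta_y,\vartheta_{y'}\rangle|\le\frac14$ for all distinct inner scenarios $y,y'$. By the Johnson–Lindenstrauss lemma they exist in a dimension logarithmic in their number. We have $a_\ell\le|y|\le\frac{\sqrt5}2a_\ell$.

#### 4.1.3 Weights

Let $Z\subset\mathbb R^s$ consist of all inner and outer scenarios. Define $w_0=1$ on inner scenarios and $w_0=\mu$ on outer ones. Weights $w$ with $w_0\le w\le2w_0$ are called *admissible*. Probabilities are proportional to $w$, and we compute losses with $w$ in place of $p$.

Since $|X|\le n\exp(Ch)$ and $\nu\le n\exp(Ch)$, we have

$$w_0(Z)\le n^2\exp(Ch),\qquad s\le C(h+\log n).\tag{4}$$

For admissible weights,

$$\sum_{z\in Z}w(z)(1+|z|^r)\le4\nu|X|\sum_{\ell\ge8}\ell\Lambda^{-\ell}(2a_\ell)^r+4\mu Mh^r\le C\nu|X|.$$

The scenarios of period $8$ alone have weight at least $\Lambda^{-8}\nu|X|$. Hence the random scenario $\xi$ satisfies

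$$\mathbb E|\xi|^r\le C,\qquad\mathbb P(\xi\text{ has period }8)\ge c.\tag{5}$$

### 4.2 The Order of Deletion

We say that $f(t,A)$ is *matched* to an inner scenario $y$ of type $(\ell,b,x)$ if $x\in A$ and $t\in\{b,b+\ell,b+2\ell,\dots\}$. The condition on $t$ is equivalent to $t\ge8\ell$ and $t\equiv b\pmod\ell$. By construction,

$$\langle v(\ell,b,x),u(t,A)\rangle=\ell\langle\varphi(x),\psi(A)\rangle-\ell^3\Big(1-\mathbf 1_{\{t\ge8\ell\}}\cos\frac{2\pi(t-b)}\ell\Big).$$

The bracket vanishes if $t\in\{b,b+\ell,\dots\}$. Otherwise it is at least $2\sin^2(\pi/\ell)\ge8/\ell^2$. By (2), the inner product lies in $[5\ell,\frac{21}4\ell]$ for matched pairs and is nonpositive for all others.

Define the *score* $\sigma(y,z)=|y|^2-|y-z|^2=2\langle y,z\rangle-|z|^2$, so that a larger score means a smaller distance from $y$. For an outer scenario $f$ of level $t$ we obtain

$$\begin{aligned}10\ell t-t^2\le\sigma(y,f)&\le\tfrac{21}2\ell t-t^2&&\text{if $f$ is matched to $y$},\\ \sigma(y,f)&\le-t^2&&\text{otherwise}.\end{aligned}\tag{6}$$

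In particular, the matched scenario of level $b<9\ell$ has score at least $\ell b>0$.

Arrange $Z$ in *groups*: first the inner scenarios by increasing period, then the outer ones by increasing level. A *tail* consists of a nonempty part of one group, its *leading group*, together with all later groups.

**Proposition 5** *Let $S$ be a tail led by a level $\tau\le h/2$ and let $y$ be an inner scenario. Then $S$ contains a scenario matched to $y$. If $f$ is the one of lowest level and $t$ is that level, then*

$$|y-f'|^2\ge|y-f|^2+t\qquad\text{for all }f'\in S\setminus\{f\}.$$

*Proof* Let $y$ have type $(\ell,b,x)$. The first term of $b,b+\ell,\dots$ that exceeds $\tau$ is at most $\max\{b,\tau+\ell\}\le h$. This proves existence.

Suppose that $f'$ is matched to $y$. Then its level is at least $t+\ell$. The upper bound in the first line of (6) decreases for $t\ge8\ell$, so

$$\sigma(y,f)-\sigma(y,f')\ge\tfrac32\ell t-\tfrac{19}2\ell^2\ge\tfrac5{16}\ell t\ge t .$$

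Suppose that $f'$ is not matched to $y$. Then $\sigma(y,f')\le-\tau^2$. If $t=b$, the scores differ by at least $\ell t$. If $t>b$, the matched scenario of level $t-\ell$ is missing from $S$, so $t-\ell\le\tau$. Then $-\tau^2\le2\ell t-t^2$, and the scores differ by at least $8\ell t$. □

**Proposition 6** *Let the weights be admissible and let $S$ be a tail led by a period or by a level $\tau\le h/2$. Then every element of $S$ in the leading group has a strictly smaller loss than every element of a later group.*

*Proof* First let $S$ be led by the period $\ell$, and let $y'\in S$ have this period. Every $y\in Z\setminus S$ has period at most $\ell$. Hence

$$\langle y,y'\rangle\le\tfrac14a_\ell^2+\tfrac14a_\ell^2\le\tfrac12|y'|^2,$$

that is, $\sigma(y,y')\le0$. Since $S$ contains an outer scenario with positive score for $y$, the scenario $y$ contributes nothing to $\Delta_S(y')$. The set $S$ also contains an outer scenario within distance $|y'|$ of $y'$. Therefore

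$$\Delta_S(y')\le2|y'|^r\le(\sqrt5\,a_\ell)^r.$$

An inner scenario of period $\ell'>\ell$ has distance at least $\frac{\sqrt{15}}4a_{\ell'}\ge\sqrt{15}\,a_\ell$ from every other scenario, as its component $a_{\ell'}\vartheta$ shows. Its loss is thus larger.

An outer scenario has distance at least $1/C_0$ from every other scenario. For inner scenarios and for other levels this is immediate. Within a level, (2) gives $|\psi(A)-\psi(A')|\ge5/C_0$. Its loss is thus at least $\mu C_0^{-r}\ge(3a_h)^r$, which is again larger.

Now let $S$ be led by a level $\tau\le h/2$. We first bound the loss of $f(\tau,A)\in S$ from above. By Proposition 5, an inner scenario $y$ contributes only if it is matched to $f(\tau,A)$. This forces $x\in A$ and determines $b$ from $\ell$. So there are at most $K^\tau\nu\Lambda^{-\ell}$ such scenarios of period $\ell$.

Before the deletion, the distance of $y$ to the retained set is at least $\tau-|y|$. Afterward it is at most $\tau+1+|y|$, since level $\tau+1$ is present. As $|y|\le2a_\ell$, the $r$th power of the distance grows by at most

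$$r(\tau+1+2a_\ell)^{r-1}(1+4a_\ell)\le r(5a_\ell)^r\tau^{r-1}.$$

All outer scenarios together contribute at most $2\mu M(2h)^r\le\nu$. Using $2\sum_{\ell\ge8}\Lambda^{-\ell}4^{r\ell}\le1$, we conclude that

$$\Delta_S(f(\tau,A))\le C_1\,\nu K^\tau\tau^{r-1}.\tag{7}$$

It remains to bound the loss of $f=f(t,A)$ from below, where $t=\tau+i$, $i\ge1$ and $A\in\mathcal A_t$. Choose the period

$$\ell=\min\{\lfloor t/8\rfloor,\ i+7\}$$

and the integer $b\in[8\ell,9\ell)$ with $b\equiv t\pmod\ell$. Then $b\le t$. If $\ell=\lfloor t/8\rfloor$, then $t<8\ell+8\le9\ell$, so $t=b$. Otherwise $t-\ell<\tau$. In both cases, $f$ is the lowest matched scenario in $S$ for all $K^t\nu\Lambda^{-\ell}$ inner scenarios of the types $(\ell,b,x)$ with $x\in A$.

For such a scenario $y$, put $\delta=|y-f|$. Then $\delta\le t+2a_\ell\le3ta_\ell$. Projecting onto $f/t$ gives $\delta\ge t-\frac{21}4\ell\ge t/3$, and so $t/\delta^2\le1$. By Proposition 5, the contribution of $y$ to the loss is at least

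$$(\delta^2+t)^{r/2}-\delta^r\ge\delta^r\Big(\sqrt{1+t/\delta^2}-1\Big)\ge\delta^{r-1}\frac t{3\delta}\ge\frac{\tau^{r-1}}{3^{r+1}a_\ell}.$$

Since $\ell\le i+7$, it follows that

$$\Delta_S(f)\ge\frac{K^i}{3^{r+1}a(4\Lambda)^{i+7}}\;\nu K^\tau\tau^{r-1}.$$

By (3), the fraction exceeds $C_1$ for every $i\ge1$. Comparison with (7) finishes the proof. □

### 4.3 Perturbations and Equal Probabilities

Because the inequalities in Proposition 6 are strict, each scenario may be replaced by a small cloud of scenarios.

**Proposition 7** *For $h$, $n$ and $Z$ as above there is $\varepsilon>0$ with the following property. Let $\tilde Z$ be a finite set of scenarios in a space with any norm $\|\cdot\|$, and let $\pi:\tilde Z\to Z$ satisfy*

(P1) *$\big|\,\|z-z'\|-|\pi z-\pi z'|\,\big|\le\varepsilon$ for all $z,z'\in\tilde Z$,*

(P2) *the probabilities of the fibers of $\pi$ are proportional to admissible weights.*

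*Then $e(\{y\})\le C$ whenever $\pi y$ has period $8$, while every run on $\tilde Z$ satisfies*

$$e(S_j)\ge ch\qquad(1\le j\le n).$$

*Moreover, for $j\le n$, each element of $S_j$ is the unique nearest retained scenario for all points of its own fiber.*

*Proof* Let $\delta_0>0$ be the least distance between points of $Z$. Let $p_0>0$ be the least probability of a point of $Z$ over all admissible weights. Take $\varepsilon\le1$ with $\varepsilon<\delta_0/2$ and $\varepsilon^r<p_0(\delta_0/2)^r$.

A set that meets every fiber has $e^r\le\varepsilon^r$. A set that misses a fiber has $e^r\ge p_0(\delta_0/2)^r$. Hence every run reaches a set with exactly one point in each fiber.

From then on, $e(S)^r$ differs from the corresponding value for $\pi S\subseteq Z$ by an amount that tends to zero uniformly with $\varepsilon$. Proposition 6 consists of finitely many strict inequalities, and the set of admissible weights is compact. For small $\varepsilon$, these inequalities therefore remain valid on $\tilde Z$.

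By induction, the images under $\pi$ of the retained sets are tails until exactly the levels above $h/2$ are left. These contain at least $n$ scenarios. For $j\le n$, the elements of $S_j$ thus lie in distinct fibers over such levels. Since $\varepsilon<\delta_0/2$, this proves the last assertion.

Every point over period $8$ has distance at least $h/2-2a_8-1\ge h/4$ from $S_j$. Both error estimates now follow from (5). □

**Theorem 2** *For every $r\in[1,\infty)$ there are constants $c,C,N_0>0$ such that the following holds. For each $N\ge N_0$ there are $N$ distinct, equally likely scenarios in a Euclidean space of dimension at most $C\log N$ on which every run of backward reduction satisfies*

$$e(S_n)\ge c\,(\log N)\,e_1^*\qquad\text{for all }1\le n\le N^{1/3}.\tag{8}$$

*Proof* Carry out the construction with the parameters $\lfloor N^{1/3}\rfloor$ in place of $n$ and $h=\lfloor c'\log N\rfloor$. If $c'>0$ is small enough, (4) gives $w_0(Z)\le N$ and $s\le C\log N$.

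Let $L=\lfloor N/w_0(Z)\rfloor$. Since $Lw_0(Z)\le N\le2Lw_0(Z)$, there are integers $N_z\in[Lw_0(z),2Lw_0(z)]$ with sum $N$. Replace each $z\in Z$ by $N_z$ distinct points within distance $\varepsilon/4$ of it. Conditions (P1) and (P2) hold, and Proposition 7 gives $e(S_n)\ge ch$ and $e_1^*\le C$. □

By Proposition 1 with $k=1$, the order in (8) is best possible. Forward selection reaches the error $e_1^*$ in its first step, so it is better than backward reduction by a logarithmic factor on these examples.

Let $\rho_r(N,n,s)$ be the supremum of $e(S_n)/e_n^*$ over all runs on $N$ equally likely scenarios in Euclidean $\mathbb R^s$.

**Corollary 1** *For fixed $r\in[1,\infty)$, all $1\le n<N$ and all $s\ge1$,*

$$c\min\{s,\ \log(N-n+1)\}\le\rho_r(N,n,s)\le C\log(N-n+1).$$

*In particular, the ratio has exact order $\log(N-n+1)$ whenever $s\ge\log(N-n+1)$.*

*Proof* The upper bound is Proposition 1 with $k=n$. For the lower bound put $N'=N-n+1$. Since $\rho_r\ge1$, we may assume that $\min\{s,\log N'\}$ is large.

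Use the construction with $1$ in place of $n$ and $h=\lfloor c'\min\{s,\log N'\}\rfloor$. As in the preceding proof, it gives $N'$ equally likely scenarios in $\mathbb R^s$ with $e(S_1)\ge ch\,e_1^*$. Add $n-1$ scenarios sufficiently far from these and from each other. The first $N'-1$ deletions then form a run on the original $N'$ scenarios. Comparing with the best single original scenario together with the added ones gives a ratio of at least $ch$. □

No other choice of norm avoids the logarithmic loss in high dimension.

**Corollary 2** *For fixed $r$ and $N\ge N_0$ there is $s_0$ such that every normed space of dimension at least $s_0$ contains $N$ equally likely scenarios on which every run satisfies (8). The constant $c$ does not depend on the norm.*

*Proof* By the theorem of Dvoretzky (1961), for given $s$ and $\eta>0$, every normed space of sufficiently large dimension admits a linear map $L$ from $\mathbb R^s$ with $|z|\le\|Lz\|\le(1+\eta)|z|$. Apply $L$ to the scenarios of Theorem 2. They satisfy (P1) with $\varepsilon/2$, so their images satisfy (P1) if $\eta$ is small. Proposition 7 applies. □

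## 5 Application to Scenario Tree Construction

We turn to the forward tree construction of Heitsch and Römisch (2011, Algorithm 4). It starts with $N$ sample paths $\xi^i=(\xi_1^i,\dots,\xi_T^i)$ of an $\mathbb R^d$-valued process with deterministic first component, all placed in one cluster. At stage $t=2,\dots,T$ it reduces the values $\xi^i_t$ within each cluster. Each value is replaced by a nearest retained one, denoted by $\xi^i_{\mathrm{tr},t}$, and the cluster is split accordingly.

We assume that the reductions are made by backward reduction and that all ties are resolved by the smallest sample index. The numbers of retained values may be chosen by any rule, for instance by tolerances. The error of the tree and the error of the best single sample path are

$$\varepsilon_{\rm tr}=\Big(\frac1N\sum_{i=1}^N\sum_{t=2}^T|\xi_t^i-\xi^i_{{\rm tr},t}|^r\Big)^{1/r},\qquad\varepsilon_{\max}=\min_j\Big(\frac1N\sum_{i=1}^N\sum_{t=2}^T|\xi_t^i-\xi_t^j|^r\Big)^{1/r}.$$

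The second quantity is the unit in which Heitsch and Römisch (2011, section 14.5) express their reduction levels. Our last result shows that neither a density nor a large sample prevents the loss found above.

**Theorem 3** *For fixed $r\in[1,\infty)$ and every sufficiently large $d$ there is a compactly supported distribution $P$ with a density on Euclidean $\mathbb R^d$ that has the following property. Let $T\ge2$ be fixed, let $\xi_2,\dots,\xi_T$ be independent with law $P$, and draw $N$ independent paths. With probability tending to one as $N\to\infty$, every tree constructed as above with at most $\exp(cd)$ successors per node satisfies*

$$\varepsilon_{\rm tr}\ge c\,d\,\varepsilon_{\max}.$$

*Proof* Take $h=\lfloor c'd\rfloor$ and $n=\lfloor\exp h\rfloor$, with $c'$ so small that (4) gives $s\le d$. Let $\varepsilon$ be as in Proposition 7. Let $P$ be the mixture of the uniform distributions on the disjoint balls of radius $\varepsilon/2$ around the points of $Z\subset\mathbb R^d$, with probabilities $w_0(z)/w_0(Z)$.

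Call a finite sample from $P$ *regular* if its points are distinct and the relative frequency of each ball lies between $\frac34$ and $\frac32$ times its probability. A regular sample satisfies (P1) and (P2). The probability that an independent sample is regular tends to one with its size.

Consider all clusters that can arise when at most $n$ values are retained at each node. A cluster has at most $n^2$ possible successor clusters. So there are at most $n^{2(t-1)}$ possible clusters after stage $t$, and they are determined by the data up to that stage. Conditionally on these data, the values at stage $t+1$ in each of them are independent with law $P$.

If these values are regular, the last assertion of Proposition 7 shows that every successor contains all paths of the cluster that fall into some ball. It therefore contains a fraction of the cluster that is bounded below independently of $N$. By induction on $t$ and a union bound, with probability tending to one the samples reduced at all possible nodes are regular. Applying Proposition 7 in every cluster and summing gives

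$$\varepsilon_{\rm tr}^r\ge(T-1)(ch)^r.$$

With probability tending to one, the full sample at each stage is regular as well, and some sample path stays in balls of period $8$ at all stages $2,\dots,T$. Proposition 7 then gives $\varepsilon_{\max}^r\le(T-1)C^r$. The two estimates prove the theorem. □

## References

J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 56:222–230, 1986.

K. Cheng, G. Mo, and H. Ding. Constant-factor approximation for capacitated clustering in low dimension with $(1+\varepsilon)k$ centers. arXiv:2610.40625, 2026.

M. Chrobak, C. Kenyon, and N. E. Young. The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 97:68–72, 2006.

J. Dupačová, N. Gröwe-Kuska, and W. Römisch. Scenario reduction in stochastic programming: An approach using probability metrics. *Mathematical Programming*, 95:493–511, 2003.

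A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proceedings of the International Symposium on Linear Spaces*, pages 123–160. Jerusalem, 1961.

W. Fulton. *Algebraic Curves*. Benjamin, New York, 1969.

O. Geil. On codes from norm–trace curves. *Finite Fields and Their Applications*, 9:351–371, 2003.

H. Heitsch and W. Römisch. Scenario reduction algorithms in stochastic programming. *Computational Optimization and Applications*, 24:187–206, 2003.

H. Heitsch and W. Römisch. Scenario tree generation for multi-stage stochastic programs. In M. Bertocchi, G. Consigli, and M. A. H. Dempster, editors, *Stochastic Optimization Methods in Finance and Energy*, chapter 14. Springer, New York, 2011.

D. E. Hershkowitz and G. Kehne. Reverse greedy is bad for $k$-center. *Information Processing Letters*, 158:105941, 2020.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

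R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 2nd edition, 1997.

N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18:227–245, 2009.

N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann. Scenario reduction revisited: Fundamental limits and guarantees. *Mathematical Programming*, 191:207–242, 2022.
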